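# Generic optimality conditions for nonconvex semivectorial bilevel optimization problems with tame data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimistic bilevel programs whose lower level is a multiobjective problem with inequality constraints. The data are twice continuously differentiable and definable (for instance, polynomial), and the relevant lower-level points stay inside a fixed ball. After almost every perturbation from a finite-dimensional polynomial family, every local minimizer satisfies a lower-level quadratic growth condition and an explicit Karush-Kuhn-Tucker-type system. Only finitely many points satisfy this system. The dimensions are arbitrary, and no convexity, constraint qualification or calmness is assumed. The system combines several scalarization weights at once. This is unavoidable: for every $c$, there is an open set of problems, in suitable dimensions, on which at least $c$ weights are needed.

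**Keywords:** Semivectorial bilevel optimization, nonconvex lower level, optimality conditions, genericity, o-minimal structures

**Mathematics Subject Classification:** 90C26, 90C29, 90C31, 90C46

## 1 Introduction

The subject of this paper is the optimistic bilevel problem

$$\begin{cases}\underset{x,z}{\text{Minimize}}\ F(x,z)\\ \text{subject to: } G(x)\le 0,\ z\in\Psi(x),\end{cases}\tag{1.1}$$

where $\Psi(x)$ is the set of weakly efficient solutions of

$$\begin{cases}\mathbb R^l_+-\underset{z}{\text{Minimize}}\ f(x,z)\\ \text{subject to: } z\in K(x):=\{z\in B\mid g(x,z)\le0\}.\end{cases}\tag{1.2}$$

Here $x\in\mathbb R^n$, $z\in\mathbb R^m$, and $F,G,f,g$ take values in $\mathbb R,\mathbb R^q,\mathbb R^l,\mathbb R^p$, respectively. The closed ball $B$ serves only to provide compactness: we study points for which all relevant lower-level points lie in its interior. All results and proofs remain valid if $\Psi(x)$ denotes the efficient set. For $l=1$, (1.1) is the usual optimistic bilevel program.

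The term "semivectorial" is due to Bonnel and Morgan [3], and abstract optimality conditions were obtained by Bonnel [2]. Dempe, Gadhi and Zemkoho [5] derived Karush-Kuhn-Tucker (KKT)-type conditions in terms of the data. They make one vector of weights an upper-level variable and then use the optimal value function. This requires a convex lower level, regular constraints, and partial calmness or a stronger condition. The added variable can create artificial local minimizers [7], and partial calmness can fail for convex and even linear lower levels [11, 18]. The approach of [17] avoids scalarization but keeps a calmness-type assumption.

This leaves open whether the solutions of a *typical* problem (1.1) obey any explicit multiplier rule. Lower-level regularity for almost every $x$, as studied in [13], does not settle the matter, because the leader's optimum can lie persistently among the exceptional $x$. The difficulty goes back to Mirrlees [19]; see also [6].

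For $l=1$ and $n=1$, Jongen and Shikhman [15] classified the generic feasible sets. In the same case, Ke, Yao, Ye and Zhang [16] proved generic partial calmness of the combined program of [20]. Bouza Allende and Still [4] treat all dimensions, but for the KKT reformulation, which does not capture global optimality in a nonconvex lower level. We know of no generic multiplier rule for nonconvex constrained lower levels in arbitrary dimension, even when $l=1$.

Our aim is to establish such a rule for all $n,m,l,p,q$. The data are $C^2$ and definable, and "generic" refers to a finite-dimensional family of polynomial perturbations. The rule (Theorem 4.6) has first-order terms, similar to those of [5], which come from competing lower-level points. It also has second-order *adjoint terms*, each with its own weight. One adjoint term suffices under a lower-level second-order sufficient condition, when some weight is positive on all active functions, or when at most three functions are active (Theorem 5.1). In general, no fixed number suffices (Theorem 5.2). Thus introducing one weight as a variable does not yield a generically valid KKT system in the nonconvex case.

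The proof uses no classification of singularities. We borrow from [1, 9] the idea that generic minimizers of tame problems lie on manifolds whose normal spaces are spanned by normals to the feasible set. The treatment of competing points follows generalized semi-infinite programming [10, 14]. The main new step is a commutator argument showing that lower-level quadratic growth holds on such a manifold.

Section 2 collects the tools, and Section 3 lifts the problem to the space of perturbations. The optimality conditions are proved in Section 4. Section 5 is devoted to the number of weights.

## 2 Preliminaries

### 2.1 Multiobjective optimization

A point $z\in K(x)$ is weakly efficient if no $z'\in K(x)$ has $f(x,z')<f(x,z)$ in every component. It is efficient if no $z'\in K(x)$ has $f(x,z')\le f(x,z)$ and $f(x,z')\ne f(x,z)$.

We treat objectives and constraints together by setting $\phi:=(f,g)$ and $L(x,z,y):=\langle y,\phi(x,z)\rangle$. For fixed $(x,z)$ and $v\in B-z$, define

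$$\psi_k(v):=\begin{cases}\phi_k(x,z+v)-\phi_k(x,z),&k\le l,\\ \phi_k(x,z+v),&k>l,\end{cases}\qquad \psi_{\max}:=\max_k\psi_k .$$

For both solution concepts and $z\in B$, we have$$z\in\Psi(x)\ \Longrightarrow\ \psi_{\max}(v)\ge\psi_{\max}(0)=0\ \text{ for all } v,\tag{2.1}$$

$$\psi_{\max}(v)>\psi_{\max}(0)=0\ \text{ for all } v\neq0\ \Longrightarrow\ z\in\Psi(x).\tag{2.2}$$

Let $z\in\Psi(x)$. A *rival* is a point $z'\in K(x)\setminus\{z\}$ with $f(x,z')\le f(x,z)$, or equivalently with $\psi_{\max}(z'-z)=0$. We call $(x,z)$ *confined* if $z$ and its rivals lie in $\operatorname{int}B$. This holds, in particular, when $K(x)\subset\operatorname{int}B$.

If $z'$ is $z$ or a rival, its cone of *weights* is

$$\Lambda(z'):=\{y\in\mathbb R^{l+p}_+\mid \nabla_zL(x,z',y)=0,\ y_k\psi_k(z'-z)=0\text{ for all }k\}.$$

At confined points, $\Lambda(z')\ne\{0\}$ by (2.1) and Gordan's theorem.

The *active set* $I:=\{k\mid\psi_k(0)=0\}$ consists of all objectives and the active constraints. Let $a$ be the matrix with rows $a_k:=\nabla\psi_k(0)^\top$, $k\in I$, and put

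$$\bar a:=\sum_{k\in I}a_k,\qquad H_k:=\nabla^2\psi_k(0),\qquad C:=\{w\mid aw\le0\},\qquad N:=\ker a.$$

Weights in $\Lambda(z)$ are identified with vectors in $\mathbb R^I$. We say that *quadratic growth* holds if, for some $c_0>0$,

$$\max_{k\in I}\psi_k(v)\ge c_0|v|^2\quad\text{for all small }v.\tag{2.3}$$

### 2.2 Tools from tame geometry and linear algebra

"Definable" refers to a fixed o-minimal expansion of the real field. Semialgebraic functions are examples, as are real analytic functions restricted to compact boxes. We use the following standard facts [8].

- First-order formulas in definable objects define definable sets. A definable family of nonempty sets has a definable selection.
- For every $k$, a definable set can be partitioned into finitely many $C^k$ cells on which given definable maps are $C^k$.
- Projections do not increase dimension. A set whose fibres have dimension at most $d_1$, over a base of dimension $d_2$, has dimension at most $d_1+d_2$.
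- A definable set with empty interior has a closure of lower dimension, hence of measure zero.

If $a$ is any matrix for which $Y:=\{y\ge0\mid y^\top a=0,\ \sum_ky_k=1\}$ is nonempty, linear programming duality gives

$$\min_d\max_k\,(a_kd+\omega_k)=\max_{y\in Y}\langle y,\omega\rangle .\tag{2.4}$$

By Hoffman's bound [12], a solvable system $ad\le\omega$ has a solution with $|d|\le\kappa_a|\omega|$, where $\kappa_a$ depends only on $a$.

Finally, values and gradients at $R+1$ distinct points can be interpolated by a polynomial of degree at most $2R+1$. To treat one point, multiply an affine function by the squares of $R$ affine functions that vanish at the other points and not at this one.

## 3 Reformulation of the problem

In Sections 3 and 4, the functions $F,G,f,g$ are $C^2$ and definable. Fix $D\ge2(n+m)+3$, and let $\mathcal H$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^{l+p}$ of degree at most $D$. Write $\xi=(x,z)$. For

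$$\theta=(t,\gamma,h)\in E:=\mathbb R^{n+m}\times\mathbb R^q\times\mathcal H,$$

let $(\mathrm P_\theta)$ denote problem (1.1) with the data

$$F(\xi)+\langle t,\xi\rangle,\qquad G(x)+\gamma,\qquad \phi(x,z):=(f,g)(x,z)+h(z).\tag{3.1}$$

The notation of Section 2.1 now refers to these data. We collect all feasible sets in the definable set

$$\mathcal S:=\{P=(\xi,\gamma,h)\in E\mid \xi\text{ is feasible and confined for the data (3.1)}\}.$$

A vector $\nu\in E$ is called a *normal* at $P\in\mathcal S$ if, for some $\kappa\ge0$,

$$\langle\nu,P'-P\rangle\ge-\kappa|P'-P|^2\quad\text{for all }P'\in\mathcal S\text{ near }P.\tag{3.2}$$

Thus $-\nu$ is a proximal normal. We write $\nu_\xi$ and $\nu_z$ for the corresponding components.

**Lemma 3.1** (number of rivals). *For $h$ outside a definable set of lower dimension, every $(\xi,\gamma,h)\in\mathcal S$ has at most $n+m$ rivals.*

*Proof.* Let $R=n+m+1$, and fix nonempty index sets $J_1,\dots,J_R$. Consider the tuples $(x,z,z_1,\dots,z_R,\eta^1,\dots,\eta^R,h)$ in which $z,z_1,\dots,z_R$ are distinct, $\eta^r$ is a point of the unit simplex with support $J_r$, and

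$$\psi_k(z_r-z)=0\ \ (k\in J_r),\qquad\nabla_zL(x,z_r,\eta^r)=0 .$$

When the other variables are fixed, interpolation shows that these are $\sum_r(|J_r|+m)$ independent affine equations in $h$. The other variables range over a set of dimension $n+m+\sum_r(m+|J_r|-1)$. Hence the tuples form a set of dimension at most $\dim\mathcal H-1$. Project to $\mathcal H$ and take the union over all choices of the $J_r$. □

**Proposition 3.2** (reduction to a manifold). *Let $\mathcal W$ be a definable set of pairs $(\theta,\xi)$ in which $\xi$ is a confined local minimizer of $(\mathrm P_\theta)$. Assume that its projection to the $\theta$-space has nonempty interior. Then there are a $C^3$ submanifold $M\subset\mathcal S$ and a pair $((t,\gamma,h),\xi)\in\mathcal W$ with $P:=(\xi,\gamma,h)\in M$ such that:*

(i) *On $M$, the set $I$, the rank of $a$ and the number of rivals are constant. There are at most $n+m$ rivals, and they are $C^3$ functions on $M$.*

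(ii) *At every point of $M$, a vector is tangent to $M$ if and only if it is orthogonal to all normals at that point.*

(iii) *Some normal at $P$ satisfies $\nu_\xi=\nabla F(\xi)+t$.*

*Proof.* Select definably a point $\xi(\theta)$ with $(\theta,\xi(\theta))\in\mathcal W$, together with a radius within which it is optimal. Put $\Pi(\theta):=(\xi(\theta),\gamma,h)$. By Lemma 3.1 and cell decomposition, there is an open set $U$ on which the following hold:

- the radius is bounded away from zero;
- $I$, the rank of $a$ and the number of rivals are constant, the last being at most $n+m$;
- $\xi(\cdot)$ and the lexicographically ordered rivals are $C^3$, and $\Pi$ has constant rank.

After shrinking $U$, the rank theorem shows that $M:=\Pi(U)$ is a $C^3$ submanifold and $\Pi:U\to M$ is a submersion. This gives (i).

The function $V(\theta):=F(\xi(\theta))+\langle t,\xi(\theta)\rangle$ is $C^2$. Fix $\theta\in U$. For $(\xi',\gamma',h')\in\mathcal S$ near $\Pi(\theta)$, we have

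$$F(\xi')+\langle t,\xi'\rangle-V(t,\gamma',h')\ge0,$$

with equality at $\Pi(\theta)$. Therefore

$$\nu(\theta):=\big(\nabla F(\xi(\theta))+t,\ -\nabla_{(\gamma,h)}V(\theta)\big)$$

is a normal at $\Pi(\theta)$, which proves (iii).

Normals are orthogonal to $M$ because $M\subset\mathcal S$. Each fibre of $\Pi$ is a manifold of dimension $\dim E-\dim M$, along which only $t$ varies and $\nu_\xi=t+\text{const}$. Thus $\nu$ is an immersion on the fibre. Its values span a space of dimension at least $\dim E-\dim M$, which must be the whole orthogonal complement of the tangent space. This proves (ii). □

We next construct feasible variations. Let $P\in\mathcal S$, and let $u(v)$ be a polynomial map in $\mathcal H$. Denote by $[u]\in E$ the direction that adds $u(\,\cdot-z)$ to $h$ and leaves $\xi$ and $\gamma$ fixed. A scalar polynomial is understood to be added to all $l+p$ components.

**Lemma 3.3** (two kinds of variations). *Let $P\in\mathcal S$ have finitely many rivals $z+v_r$, and let $\nu$ be a normal at $P$.*

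(i) *Let $u$ be scalar with $u(0)=0$, $u(v_r)=0$ for all $r$, and $u(v)\ge-O(|v|^3)$ near $0$. Then $\langle\nu,[u]\rangle\ge0$. Equality holds if $u(v)=O(|v|^3)$.*

(ii) *Let $b$ minimize $\max_k(\psi_k+u_k)$ over $B-z$, with value $-\delta$. If $b$ and $[u+\delta]$ are sufficiently small, then*

$$\langle\nu_z,b\rangle+\langle\nu,[u+\delta]\rangle\ge-\kappa\big(|b|^2+|[u+\delta]|^2\big).\tag{3.3}$$

*Proof.* (i) For $\varepsilon>0$, the polynomial $u+\varepsilon|v|^2$ is positive near each $v_r$ and on a punctured neighborhood of $0$. Away from these points, $\psi_{\max}$ has a positive lower bound. By (2.1) and (2.2), $P+\tau[u+\varepsilon|v|^2]\in\mathcal S$ for small $\tau>0$. Apply (3.2) and let $\varepsilon\downarrow0$. For the equality, use both $u$ and $-u$.

(ii) For $\varepsilon>0$, put $\chi_k(v):=\psi_k(v)+u_k(v)+\delta+\varepsilon|v-b|^2$. All $\chi_k$ are nonpositive at $b$, and one of them is positive at any other point. Hence, for the modified data, $z+b$ is feasible, and every other point is either infeasible or strictly worse in some objective. Thus $(x,z+b)$ and the modified data form a point of $\mathcal S$. Apply (3.2) and let $\varepsilon\downarrow0$. □

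## 4 Necessary optimality conditions

**Definition 4.1** (stationarity). *A confined feasible point $(x,z)$ of (1.1) is stationary if there are*

- *vectors $\alpha\in\mathbb R^q_+$ and $\beta\in\mathbb R^p$ with $\alpha_jG_j(x)=0$ and $\beta_ig_i(x,z)=0$ for all $i,j$,*
- *rivals $z_r$ with weights $\eta^r\in\Lambda(z_r)$, for $r=1,\dots,R$,*
- *weights $y^s\in\Lambda(z)$ and directions $w^s\in C$, for $s=1,\dots,S$,*

*such that $R+S\le n+m$ and*

$$\begin{aligned}\nabla_xF+\sum_j\alpha_j\nabla G_j+\sum_i\beta_i\nabla_xg_i&+\sum_{r=1}^R\Big(\sum_{k=1}^l\eta^r_k\nabla_xf_k-\nabla_xL(x,z_r,\eta^r)\Big)\\&=\sum_{s=1}^S\nabla^2_{xz}L(x,z,y^s)w^s,\end{aligned}\tag{4.1}$$

$$\nabla_zF+\sum_i\beta_i\nabla_zg_i+\sum_{r=1}^R\sum_{k=1}^l\eta^r_k\nabla_zf_k=\sum_{s=1}^S\nabla^2_{zz}L(x,z,y^s)w^s.\tag{4.2}$$

*Gradients without arguments are taken at $(x,z)$. The summands on the right are the adjoint terms.*

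We first prove quadratic growth. Consider $P\in\mathcal S$ with at most $n+m$ rivals $z+v_r$, and set

$$\pi(v):=\prod_r\big(1-\langle v,v_r\rangle/|v_r|^2\big)^2 .$$

This polynomial has degree at most $D-3$, vanishes at each $v_r$, and satisfies $\pi(0)=1$.

Call a unit vector $e$ *flat* if $ae=0$ and there is a $d$ with

$$a_kd+\tfrac12H_k[e,e]\le0\quad\text{for all }k\in I.\tag{4.3}$$

In that case $-e$ is also flat, and $\psi_{\max}(\tau e+\tau^2d)\le o(\tau^2)$.

**Lemma 4.2.** *If there is no flat vector, then $\langle\nu,[\,|v|^2\pi]\rangle=0$ for every normal $\nu$.*

*Proof.* Lemma 3.3(i) gives "$\ge$". For the reverse inequality, fix $\varepsilon>0$ and put

$$u(v):=-(|v|^2+\varepsilon\bar av)\pi(v)+\varepsilon|v|^2.$$

It suffices to show that $P+\tau[u]\in\mathcal S$ for all small $\tau>0$, and then to let $\varepsilon\downarrow0$.

If this fails, (2.2) gives sequences $\tau\downarrow0$ and $v\ne0$ with

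$$\psi_k(v)+\tau u(v)\le0\quad\text{for all }k.\tag{4.4}$$

Every cluster point of $v$ is $0$ or some $v_r$. By (2.1) we have $u(v)\le0$, whereas $u(v_r)>0$. Hence $v\to0$.

With $\Sigma:=\sum_{k\in I}\psi_k(v)$, we have $u(v)=-\varepsilon\Sigma+O(|v|^2)$. The inequality $u(v)\le0$ gives $\Sigma\ge-O(|v|^2)$, and summing (4.4) over $I$ gives $\Sigma\le O(\tau|v|^2)$. Thus $u(v)=O(|v|^2)$, and (4.4) yields $\psi_k(v)\le o(|v|^2)$.

Together with the lower bound on $\Sigma$, this shows that $\psi_k(v)=O(|v|^2)$ for $k\in I$, so $av=O(|v|^2)$. Along a subsequence, $v/|v|\to e$ and $av/|v|^2\to ad$ for some $d$. Then $ae=0$ and (4.3) holds, a contradiction. □

**Lemma 4.3.** *If $e$ is flat, then $\langle\nu_z,e\rangle=0$ for every normal $\nu$.*

*Proof.* Suppose not. Replacing $e$ by $-e$ if necessary, assume $\langle\nu_z,e\rangle<0$. For small $\varepsilon,\tau>0$, let

$$u(v):=\varepsilon\tau\big(\varepsilon\langle\nu_z,v\rangle+|v|^2\big),$$

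and take $b,\delta$ as in Lemma 3.3(ii). If $\tau$ is sufficiently small in terms of $\varepsilon$, then (2.1) and the test point $\tau e+\tau^2d$ give

$$u(b)\le-\delta\le\tfrac12\varepsilon^2\tau^2\langle\nu_z,e\rangle.$$

For $\lambda:=-\langle\nu_z,b\rangle$, it follows that

$$\lambda\ge\tfrac12\tau|\langle\nu_z,e\rangle|,\qquad|b|^2\le\varepsilon\lambda,\qquad0<\delta\le\varepsilon^2\tau\lambda .$$

In particular, $|b|\le\varepsilon|\nu_z|$ and $[u+\delta]=O(\varepsilon\tau)$. Now (3.3) gives $(1-\kappa\varepsilon)\lambda\le O(\varepsilon\tau)$, with a constant independent of $\varepsilon$ and $\tau$. For small $\varepsilon$, this contradicts the lower bound on $\lambda$. □

**Proposition 4.4** (quadratic growth). *Condition (2.3) holds at every point of the manifold $M$ of Proposition 3.2.*

*Proof.* We first show that $[\,|v|^2\pi]$ is tangent to $M$ at each $P\in M$. If there is no flat vector at $P$, this follows from Lemma 4.2 and Proposition 3.2(ii).

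Suppose that $e$ is flat at $P$. The cubic form

$$T(v):=\langle e,v\rangle|v|^2-\tfrac23\langle e,v\rangle^3$$

satisfies $\partial_eT=|v|^2$. Define $X:=[T\pi]$ at every point of $M$, using the $z$ and the rivals of that point. By Lemma 3.3(i) and Proposition 3.2, $X$ is a $C^2$ tangent vector field. Let $Z\in E$ be the constant vector that moves $z$ in the direction $e$ and fixes all other coordinates.

Along the integral curve of $X$ through $P$, the point $\xi$ is constant, and so are the derivatives of $\psi$ at $0$ up to order two. Hence $e$ stays flat. By Lemma 4.3, $Z$ is tangent to $M$ along this curve.

Write $M$ locally as $\{\rho=0\}$, with $\rho$ a $C^2$ submersion. Differentiating $D\rho\,Z=0$ along the integral curve gives $D^2\rho(P)[X,Z]=0$. Differentiating $D\rho\,X=0$ along $M$ in the direction $Z$ gives

$$D^2\rho(P)[Z,X]+D\rho(P)\,\partial_ZX=0.$$

Therefore $\partial_ZX$ is tangent at $P$. By the product rule,

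$$\partial_ZX=[\,-|v|^2\pi+T\dot\pi\,],$$

where $\dot\pi$ comes from differentiating the factor $\pi(\,\cdot-z)$. Since $\pi$ is the square of a polynomial vanishing at each $v_r$, we have $\dot\pi(v_r)=0$. Thus $[T\dot\pi]$ is tangent by Lemma 3.3(i), and so is $[\,|v|^2\pi]$.

Now follow the tangent field $-[\,|v|^2\pi]$ from $P$ for a short time $\tau>0$. We remain in $\mathcal S$, the point $\xi$ does not move, and each $\psi_k(v)$ becomes $\psi_k(v)-\tau|v|^2+O(|v|^3)$. Applying (2.1) at the endpoint gives (2.3) with $c_0=\tau/2$. □

We now turn to the multipliers. Given $P$, freeze its rivals $z_r$ and the index sets $I$ and $I_r:=\{k\mid\psi_k(z_r-z)=0\}$. Define a $C^1$ map $\Xi$ near $P$ by the blocks

$$\Xi^G:=(G_j(x)+\gamma_j)_{j\text{ active}},\qquad\Xi^0:=(\phi_k(x,z))_{k\in I,\,k>l},$$

$$\Xi^1:=(\nabla_z\phi_k(x,z)^\top)_{k\in I},\qquad\Xi^{2,r}:=(\psi_k(z_r-z))_{k\in I_r}.$$

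By interpolation, $D\Xi(P)$ is surjective.

**Proposition 4.5** (form of the normals). *Let $P\in\mathcal S$ have at most $n+m$ rivals and satisfy (2.3). Then every normal at $P$ is the gradient at $P$ of a function*

$$-\langle\alpha,\Xi^G\rangle-\langle\beta,\Xi^0\rangle+\sum_s(y^s)^\top\Xi^1w^s+\sum_r\langle\eta^r,\Xi^{2,r}\rangle\tag{4.5}$$

*with finite sums, $\alpha\ge0$, $y^s\in\Lambda(z)$, $w^s\in C$ and $\eta^r\in\Lambda(z_r)$.*

*Proof.* Let $\dot P\in E$ and $\Delta:=D\Xi(P)\dot P$. By the implicit function theorem, there is a curve $P_\tau=P+\tau\dot P+o(\tau)$ with $\Xi(P_\tau)=\Xi(P)+\tau\Delta$. We claim that $P_\tau\in\mathcal S$ for small $\tau>0$, provided that

$$\Delta^G\le0,\qquad\Delta^0=0,\qquad\langle\eta,\Delta^{2,r}\rangle>0\ \text{ for all $r$ and all }\eta\in\Lambda(z_r)\setminus\{0\},\tag{4.6}$$

and that $A:=\Delta^1$ is of one of two types:

(a) $y^\top A=0$ for all $y\in\Lambda(z)$;

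(b) $A$ vanishes on $N$, and $y^\top Aw>0$ for all nonzero $y\in\Lambda(z)$ and all nonzero $w\in C\cap N^\perp$.

Let $z_\tau$ and $\psi^\tau$ belong to $P_\tau$. If the claim fails, (2.2) gives sequences $\tau\downarrow0$ and $\zeta\in B\setminus\{z_\tau\}$ with $\psi^\tau(\zeta-z_\tau)\le0$. We may assume that $\zeta$ converges, and its limit is a rival or $z$.

*Case 1: $\zeta\to z_r$.* For $k\in I_r$, we then have $\psi_k(\zeta-z)+\tau\Delta_k^{2,r}\le o(\tau)$. By (2.4) and (4.6), some $d$ satisfies $\langle\nabla_z\phi_k(x,z_r),d\rangle<\Delta^{2,r}_k$ for all $k\in I_r$. Hence $\psi_k(\zeta+\tau d-z)<0$ eventually. The same holds for $k\notin I_r$ by continuity. This contradicts (2.1).

*Case 2: $\zeta\to z$.* Put $v:=\zeta-z_\tau$. For $k\in I$, the function $\psi^\tau_k$ has value $0$ and derivative $a_k+\tau A_k$ at the origin. Continuity of the Hessians gives

$$\psi_k(v)+\tau A_kv\le o(|v|^2),\qquad k\in I.\tag{4.7}$$

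Along a subsequence, $y^\top Av\ge0$ for all $y\in\Lambda(z)$. This is clear for type (a). For type (b), let $v^\perp$ be the projection of $v$ onto $N^\perp$. By (2.3) and (4.7), $|v|^2=o(|v^\perp|)$. Dividing (4.7) by $|v^\perp|$ shows that the cluster points of $v^\perp/|v^\perp|$ lie in $C\cap N^\perp$, and the assertion follows.

By (2.4) and Hoffman's bound, there is now a $d=O(|v|)$ with $ad\le Av$. Consequently,

$$\psi_k(v+\tau d)=\psi_k(v)+\tau a_kd+O(\tau|v|^2)\le o(|v|^2),\qquad k\in I.$$

Since $|v+\tau d|/|v|\to1$, this contradicts (2.3). The claim is proved.

A normal $\nu$ is therefore nonnegative on all these directions $\dot P$. They form a nonempty set that is invariant under adding elements of $\ker D\Xi(P)$. Hence $\nu=D\Xi(P)^\top\bar\nu$, where $\bar\nu$ is nonnegative on the closed convex cone generated by the vectors $\Delta$ above.

That cone contains every $\Delta$ satisfying

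$$\Delta^G\le0,\quad\Delta^0=0,\quad\langle\eta,\Delta^{2,r}\rangle\ge0,\quad y^\top\Delta^1w\ge0\tag{4.8}$$

for all $r$, $\eta\in\Lambda(z_r)$, $y\in\Lambda(z)$ and $w\in C$. Indeed, adding $\varepsilon\mathbf 1$ to $\Delta^{2,r}$ makes its inequalities strict. Moreover, if $\Pi_N$ is the orthogonal projection onto $N$, then $\Delta^1\Pi_N$ has type (a), and $\Delta^1-\Delta^1\Pi_N-\varepsilon\mathbf 1\bar a$ has type (b) for every $\varepsilon>0$.

The cones $\Lambda(\cdot)$ and $C$ are polyhedral, so (4.8) is a finite linear system. Farkas' lemma gives (4.5). □

We can now prove the main result.

**Theorem 4.6** (generic optimality conditions for problem (1.1)). *Let $F,G,f,g$ be $C^2$ and definable, and let $D\ge2(n+m)+3$. For all $\theta\in E$ outside a closed definable set of measure zero, problem $(\mathrm P_\theta)$ has the following properties:*

(i) *Every confined feasible point has at most $n+m$ rivals.*

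(ii) *Quadratic growth (2.3) holds at every confined local minimizer.*

(iii) *Every confined local minimizer is stationary.*

(iv) *There are only finitely many stationary points.*

*Proof.* Assertion (i) is Lemma 3.1.

Let $\mathcal W$ be the definable set of pairs $(\theta,\xi)$ in which $\xi$ is a confined local minimizer violating (ii) or (iii). Suppose that its projection has nonempty interior, and take the pair and the normal given by Proposition 3.2. Proposition 4.4 gives (2.3). By Proposition 4.5, $\nabla F(\xi)+t$ is the $\xi$-gradient of (4.5), which is (4.1)–(4.2) for $(\mathrm P_\theta)$. Carathéodory's theorem for cones gives $R+S\le n+m$. This contradicts the definition of $\mathcal W$.

Suppose that (iv) fails on an open set, and fix a suitable $(\gamma,h)$. The pairs $(t,\xi)$ with $\xi$ stationary form a definable set with infinite fibres over an open set of $t$. Select the multipliers and rivals definably. There is then a $C^1$ cell that projects onto an open set of $t$, has fibres of positive dimension, and on which all selections are $C^1$ with constant supports.

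We show that $\langle\nabla F+t,\dot\xi\rangle=0$ along any $C^1$ curve in this cell, by pairing each term of (4.1)–(4.2) with $\dot\xi$.

- The $\alpha$- and $\beta$-terms vanish, because the corresponding constraints remain active.
- For a rival term, differentiate $\langle\eta^r,\psi(z_r-z)\rangle=0$. The contributions of $\dot\eta^r$ and $\dot z_r$ vanish by the definition of $\Lambda(z_r)$, so that of $\dot\xi$ vanishes too.
- For an adjoint term, differentiating $\nabla_zL(\xi,y^s)=0$ shows that the pairing equals $-(\dot y^s)^\top aw^s$. This is zero, since $aw^s\le0$ and $(y^s)^\top a=0$ force $a_kw^s=0$ on the support of $y^s$.

Thus $W:=F(\xi)+\langle t,\xi\rangle$ satisfies $dW=\langle\xi,dt\rangle$ on the cell. The fibres of a cell are connected, so $W$ is a function of $t$ alone, with gradient $\xi$. Hence $\xi$ is constant on the fibres, a contradiction. □

**Remark 4.7** (link to the value function approach). Suppose that $S=0$ and that the first $l$ entries of all $\eta^r$ are multiples of one vector. Then (4.1)–(4.2) have the form of [5, (4.8)–(4.9)], except that we assert no sign for $\beta$. In general, each rival has its own weight, and neither $z$ nor its rivals need minimize a weighted sum of the objectives.

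**Remark 4.8** (scope). By Fubini's theorem, the conclusions hold for almost all polynomial problems of degree at most $D$. The perturbations (3.1) can be arbitrarily small, but they need not preserve linearity or convexity. We make no claim about lower-level equality constraints or about genericity in the Whitney topology, which is the notion used in [15, 16].

## 5 Cases where one weight does and does not suffice

**Theorem 5.1** (one weight). *Under the assumptions of Theorem 4.6, the following hold for all $\theta$ outside a closed definable set of measure zero, at every confined local minimizer of $(\mathrm P_\theta)$:*

(i) *If $y\in\Lambda(z)$ satisfies $\nabla^2_{zz}L(x,z,y)[w,w]>0$ for all $w\in C\setminus\{0\}$, then stationarity holds with at most one adjoint term, whose weight is $y$.*

(ii) *If some weight in $\Lambda(z)$ is positive on all of $I$, then either $C=\{0\}$ or $\Lambda(z)$ is a ray. In particular, one can take $S\le1$.*

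(iii) *If $|I|\le3$, one can take $S\le1$.*

*Proof.* As in Theorem 4.6, it suffices to verify the assertions at the point $P\in M$ of Proposition 3.2.

(i) The claim in the proof of Proposition 4.5 also holds for every $A$ with $y^\top A=0$. Indeed, dividing (4.7) by $|v|$ shows that the cluster points $w$ of $v/|v|$ lie in $C$. Summing (4.7) with the weights $y_k$ then gives $\nabla_{zz}^2L(x,z,y)[w,w]\le0$, a contradiction.

Now let $A$ satisfy only $y^\top Aw\ge0$ for all $w\in C$. The matrix $A':=\mathbf 1y^\top A/\sum_ky_k$ satisfies the last condition in (4.8), and $y^\top(A-A')=0$. Thus that condition need only be imposed for the given $y$. Farkas' lemma then yields a single adjoint term.

(ii) Here $C=N$. Suppose that $N\neq\{0\}$. With $Y$ as in (2.4) and an arbitrary matrix $A$, define

$$q_A(v):=\max_{y\in Y}\sum_{k\in I}y_k\big(A_kv+\tfrac12H_k[v,v]\big),\qquad v\in N.$$

Applying (2.3) along the parabolas $\tau v+\tau^2d$ and using (2.4), we get $q_0(v)\ge c_0|v|^2$. Hence $q_A$ has a minimizer $b$, and $-b$ minimizes $q_{-A}$.

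Let $u_A$ have the components $(A_kv)\pi(v)$ for $k\in I$ and zero otherwise. Fix a normal $\nu$ and $\varepsilon>0$. Take $b_\tau,\delta_\tau$ as in Lemma 3.3(ii) for

$$u:=\tau u_A+\tau\varepsilon\big(\langle\nu_z,v\rangle\pi+|v|^2\big).$$

All components of $u/\tau$ are positive near each $v_r$, so $b_\tau\to0$ as $\tau\downarrow0$. By (2.3), $b_\tau=O(\tau)$ and $\delta_\tau=O(\tau^2)$. A cluster point $b'$ of $b_\tau/\tau$ satisfies $ab'\le0$, so $b'\in N$.

We bound the minimal value $-\delta_\tau$ from below by averaging with $y\in Y$, and from above by testing at $\tau b+\tau^2d$ and using (2.4). This gives

$$q_A(b')+\varepsilon\langle\nu_z,b'\rangle\le q_A(b)+\varepsilon\langle\nu_z,b\rangle,$$

whence $\langle\nu_z,b'\rangle\le\langle\nu_z,b\rangle$. Divide (3.3) by $\tau$, pass to the limit, and then let $\varepsilon\downarrow0$. We obtain

$$\langle\nu_z,b\rangle+\langle\nu,[u_A]\rangle\ge0.$$

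The same argument for $(-A,-b)$ gives equality. So the direction that moves $z$ by $b$ and $h$ by $[u_A]$ is tangent to $M$. Since $a$ has constant rank on $M$, differentiation in this direction yields

$$\sum_{k\in I}y_k\big(A_kw+H_k[b,w]\big)=0\quad\text{for all }y\in\ker a^\top,\ w\in N.$$

As $A$ was arbitrary, the linear map $b\mapsto\sum_ky_kH_k[b,w]$ takes $N$ onto all bilinear forms on $\ker a^\top\times N$. Hence $\dim\ker a^\top=1$, and $\Lambda(z)$ is a ray. The adjoint terms can then be merged, because $C$ is a convex cone.

(iii) We may assume that $\Lambda(z)$ is not a ray and that (ii) does not apply. Then $|I|=3$, two rows of $a$ vanish, say $a_1=a_2=0$, and $C$ is a half-space. By (2.3),

$$\max\{H_1[w,w],H_2[w,w]\}\ge2c_0|w|^2$$

on the interior of $C$, and hence everywhere by symmetry and continuity. Yuan's lemma [21] states that two quadratic forms with a nonnegative maximum have a positive semidefinite convex combination. Applied to the forms $H_k[w,w]-2c_0|w|^2$, it gives a weight to which (i) applies. □

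The next result shows that the sum over several weights in (4.1)–(4.2) cannot be removed by any small perturbation.

**Theorem 5.2** (arbitrarily many weights are needed). *For every $c\ge1$, there is a problem (1.1) with quadratic data, $p=q=0$ and $B$ the unit ball, with the following property. Every problem whose data are sufficiently $C^2$-close to it on $\{|x|\le1\}\times B$ has a confined local minimizer at which (4.1)–(4.2) cannot hold with $S<c$.*

*Proof.* *Construction.* Take a prime $m>6c+6$ and distinct integers $d_1,\dots,d_c\in(m/3,m/2)$. Index the coordinates by $\mathbb Z_m$, and let $\mathcal E_k$ consist of the edges $\{i,i+d_k\}$. The graph $\mathcal E:=\bigcup_k\mathcal E_k$ has no triangle, because a sum of two residues in $(m/3,2m/3)$ is not such a residue. Each $\mathcal E_k$ is an odd Hamiltonian cycle, so

$$V_k:=\{e_i+e_j\mid ij\in\mathcal E_k\}$$

is a basis of $\mathbb R^m$.

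For a $c\times m$ matrix $A$, let $\|A\|$ be the maximum of $|A_kv|$ over all $k$ and all $v\in\bigcup_jV_j$. Choose $\sigma>0$ such that $\sum_k\sum_{v\in V_k}|A_kv|\ge\sigma\|A\|$ for all $A$. Fix $0<\varepsilon<\min\{1/4,\ \sigma/(192cm)\}$, and put

$$Q_k(v):=(1+\varepsilon)|v|^2-2\sum_{ij\in\mathcal E_k}v_iv_j-3\sum_{ij\in\mathcal E\setminus\mathcal E_k}v_iv_j+\mu\sum_{ij\notin\mathcal E}v_iv_j,$$

where the sums run over unordered pairs of distinct indices.

If $v\ge0$ is nonzero and the last sum vanishes, then $v$ is supported on a vertex or an edge, and some $Q_k(v)$ is positive. By compactness, we can therefore fix $\mu$ so large that

$$\max_kQ_k(v)>0\quad\text{for all }v\in\mathbb R_+^m\setminus\{0\}.\tag{5.1}$$

For $v\in V_k$, we have $Q_k(v)=2\varepsilon$ and $Q_j(v)=2\varepsilon-1$ for $j\ne k$. Hence there is a strictly positive vector $\tilde v$ near $v$ such that

$$Q_k(\tilde v)<3\varepsilon,\qquad Q_j(\tilde v)<-\tfrac12\ \ (j\ne k),\qquad|A_j(\tilde v-v)|\le\varepsilon\|A\|\ \text{ for all }A,j.\tag{5.2}$$

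The vectors $\omega_k:=\mathbf 1+e_0+e_{d_k}$ are linearly independent, and $\omega_k$ has coefficients $1/2$ or $3/2$ in the basis $V_k$. With $x=(x_1,\dots,x_c)\in(\mathbb R^m)^c$, take the $c+m$ objectives

$$f_k:=\langle x_k,z\rangle+Q_k(z)\ \ (k\le c)\qquad\text{and}\qquad-z_i\ \ (i\in\mathbb Z_m),$$

and let

$$F:=\sum_{k=1}^c\langle\omega_k,x_k+\nabla Q_k(z)\rangle+|z|^2 .$$

*A persistent minimizer.* Consider $C^2$-close data, and let $A(x,z)$ have the rows $\nabla_zf_k(x,z)^\top$, $k\le c$. Then $(A,z)$ are $C^1$ coordinates on a small box of fixed size around the origin. In these coordinates, $F$ is $C^1$-close to $\sum_kA_k\omega_k+|z|^2$.

At a point of the box with $A=0$, the first $c$ functions $\psi_k(v)$ differ from $Q_k(v)$ by at most a small multiple of $|v|^2$. The others differ from $-v_i$ by at most a small multiple of $|v|$. By (5.1), $\psi_{\max}(v)>0$ for $v\ne0$. These points are thus feasible and confined, and they have no rivals.

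Next, let $(A,z)$ be a feasible point of the box with $A\neq0$. For $v\in V_k$, compare $z$ with $z+5\|A\|\tilde v$. By (5.2), every objective other than $f_k$ strictly decreases. Hence $f_k$ does not decrease, which gives $A_k\tilde v\ge-15\varepsilon\|A\|$ and $A_kv\ge-16\varepsilon\|A\|$. It follows that $A_kv\ge|A_kv|-32\varepsilon\|A\|$, and therefore

$$\sum_kA_k\omega_k\ge\big(\tfrac12\sigma-48\varepsilon cm\big)\|A\|\ge\tfrac14\sigma\|A\|.$$

Thus $F(A,z)\ge F(0,z)$ at all feasible points of the box. The function $F(0,\cdot)$ is close to $|z|^2$, so it attains its minimum at an interior point $\bar z$. Hence $(0,\bar z)$ is a local minimizer.

*Number of weights.* At this point, the gradients of the last $m$ objectives with respect to $z$ are linearly independent. So all weights are supported on the first $c$ indices. In the coordinates $(A,z)$, equations (4.1)–(4.2) require

$$\frac{\partial F}{\partial A}=\sum_{s=1}^Sy^s(w^s)^\top .$$

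The left side is close to the matrix with rows $\omega_k^\top$, so it has rank $c$. Hence $S\ge c$. □

**Remark 5.3** (reformulations with one weight). The rank argument does not use the condition $w^s\in C$. For $c\ge2$, it therefore also excludes the KKT conditions of the program with the constraints $y\ge0$, $\|y\|=1$ and $\nabla_z\langle y,f(x,z)\rangle=0$, whichever weight is chosen. By Theorem 5.1(iii), this phenomenon requires at least four objectives when $p=0$. We have not determined the smallest possible number.

## References

[1] J. Bolte, A. Daniilidis and A.S. Lewis, *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res. **36** (2011), 55–70.

[2] H. Bonnel, *Optimality conditions for the semivectorial bilevel optimization problem*, Pac. J. Optim. **2** (2006), 447–467.

[3] H. Bonnel and J. Morgan, *Semivectorial bilevel optimization problem: penalty approach*, J. Optim. Theory Appl. **131** (2006), 365–382.

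[4] G. Bouza Allende and G. Still, *Solving bilevel programs with the KKT-approach*, Math. Program. **138** (2013), 309–332.

[5] S. Dempe, N. Gadhi and A.B. Zemkoho, *New optimality conditions for the semivectorial bilevel optimization problem*, J. Optim. Theory Appl. **157** (2013), 54–74. Equation numbers refer to the preprint of November 2011.

[6] S. Dempe, H. Günzel and H.Th. Jongen, *On reducibility in bilevel problems*, SIAM J. Optim. **20** (2009), 718–727.

[7] S. Dempe and P. Mehlitz, *Semivectorial bilevel programming versus scalar bilevel programming*, Optimization **69** (2020), 657–679.

[8] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

[9] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. **26** (2016), 513–534.

[10] H. Günzel, H.Th. Jongen and O. Stein, *Generalized semi-infinite programming: on generic local minimizers*, J. Global Optim. **42** (2008), 413–421.

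[11] R. Henrion and T. Surowiec, *On calmness conditions in convex bilevel programming*, Appl. Anal. **90** (2011), 951–970.

[12] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

[13] X. Jiang, C. He, M. Hong and S. Zhang, *On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem*, arXiv:2605.14409, 2026.

[14] H.Th. Jongen, J.-J. Rückmann and O. Stein, *Generalized semi-infinite optimization: a first order optimality condition and examples*, Math. Program. **83** (1998), 145–158.

[15] H.Th. Jongen and V. Shikhman, *Bilevel optimization: on the structure of the feasible set*, Math. Program. **136** (2012), 65–89.

[16] R. Ke, W. Yao, J.J. Ye and J. Zhang, *Generic property of the partial calmness condition for bilevel programming problems*, SIAM J. Optim. **32** (2022), 604–634.

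[17] L. Lafhim and A.B. Zemkoho, *Extension of the value function reformulation to multiobjective bilevel optimization*, arXiv:2111.07522, 2021.

[18] P. Mehlitz, L.I. Minchenko and A.B. Zemkoho, *A note on partial calmness for bilevel optimization problems with linearly structured lower level*, Optim. Lett. **15** (2021), 1277–1291.

[19] J.A. Mirrlees, *The theory of moral hazard and unobservable behaviour: Part I*, Rev. Econ. Stud. **66** (1999), 3–21.

[20] J.J. Ye and D.L. Zhu, *New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches*, SIAM J. Optim. **20** (2010), 1885–1905.

[21] Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Math. Program. **47** (1990), 53–63.
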